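# The Price of Elasticity in Sorted Quantile Ensembles, with Applications to Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacking methods for probabilistic forecasts often let the ensemble weights vary across quantile levels. The resulting quantiles can cross, and the usual repair is to sort them. We ask what it costs to match the best *sorted* ensemble of $m$ base learners when the weights may vary by at most $\rho$ across levels. Over $n$ backtest windows, for bounded data with bounded conditional densities, the minimax excess mean quantile loss has order
$$\frac{\log n}{n}+\Big(\frac{\rho}{n}\Big)^{2/3}+\rho^{\frac{3m-3}{2m-1}}\,n^{-\frac{m+1}{2m-1}}.$$
This is sharp up to constants for each $m\ne5$, and up to one logarithm for $m=5$. For unrestricted weights the exponent is $2/3$ with at most five base learners, and it deteriorates with each further one. The upper bound needs no independence or stationarity, and one forecaster attains it for all $\rho$ at once.

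## 1. Introduction

Hasson et al. (2023) prove an oracle inequality for choosing among stacked generalizations by validation. They then propose forecasting ensembles with adjustable *elasticity*, meaning the freedom of the weights to differ across items, timestamps and quantiles. Their theorem concerns independent data and finite-dimensional families, and does not say what this freedom costs.

The quantile axis differs from the other two because its outputs together describe one distribution. Weights that vary along it can produce crossing quantiles. Sorting repairs this and never increases the loss, so the natural oracle chooses the weights that perform best *after* sorting.

This oracle can be much stronger than one that treats each level separately. Let $Y$ be uniform on $[0,1]$, and let two base learners predict point masses at $X$ and $1-X$, where $X$ is an independent fair bit. At every level the best weights are $(\frac12,\frac12)$. Their mean quantile loss is $1/4$, and sorting changes nothing. The weights $(\tau,1-\tau)$ at level $\tau$ do worse before sorting. After sorting they give the true distribution, with loss $1/6$. Thus fitting every level perfectly and then sorting can miss the sorted oracle by a constant.

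We determine the cost of matching this oracle. There are two contributions:

1. We prove an oracle inequality with leading constant one against all sorted ensembles, for arbitrarily dependent windows (Theorem 4.1). Its remainder adapts to the elasticity of the competitor, and is $o(n^{-1/2})$ for every fixed number of base learners.
2. We show that each of its three terms is necessary. The last comes from a tomography problem contained in the sorted family, and it dominates for unrestricted weights once there are six base learners.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the result, and Section 5 derives the upper bound from a sequence of simpler oracle inequalities. Section 6 returns to forecasting. The remaining proofs are in the appendices.

## 2. Related Work

**Theoretical Results for Stacked Generalizations.** Van der Laan et al. (2007) treat finite families, and Hasson et al. (2023) treat finite-dimensional Lipschitz families. For the continuous ranked probability score (CRPS), V'yugin and Trunov (2019) obtain the rate $(\log m)/n$ against the best single learner. Dombry and Zaoui (2024) obtain rates of order $n^{-1/2}$, up to logarithms, for convex aggregation.

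**Quantile Ensembling.** The closest work is Berrisch and Ziel (2023). They compete with the best convex weights at each level at essentially the rate $\sqrt{(\log m)/n}$, and with the best learner at each level at a faster rate under regularity conditions. They recommend sorting, following Chernozhukov et al. (2010), but their oracle is unsorted. Fakoor et al. (2023) study sorting both after and during training. Kim et al. (2026) seek guarantees across many proper quantile losses at once. We know of no earlier minimax rate for the sorted oracle.

**Sources of the Techniques.** Lemma 5.1 combines second-order exponential weights (Audibert, 2009; Wintenberger, 2017) with the function $1+r+r^2/2$ of Catoni (2012). Our multiscale random rounding descends from Maurey's argument, as used for convex hulls (Ball and Pajor, 1990) and in aggregation (Tsybakov, 2003). Lemma 3.2 is the usual approximation of a Young measure. The last lower bound embeds a random coefficient model (Beran and Hall, 1992), whose connection to the Radon transform, and the resulting exponent $2m-1$, are known from Hoderlein et al. (2010).

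## 3. Preliminaries and Notation

There are $n$ rounds, one per backtest window. In round $t$ we see the base forecasts $x_t=Q=(Q_1,\dots,Q_m)$, where each $Q_l:(0,1)\to[0,1]$ is nondecreasing. We output a distribution function $\hat F_t$ on $[0,1]$ and then observe $Y_t\in[0,1]$.

Let $\mathcal G_t$ be generated by $x_1,Y_1,\dots,x_{t-1},Y_{t-1},x_t$. We write $\mathcal P_B$ for the set of processes in which each $Y_t$ has a density at most $B$ given $\mathcal G_t$. Throughout, $c$ and $C$ are positive constants depending only on $m$ and $B$.

The quantile loss is $\ell_\tau(u,y)=(\mathbf 1\{y\le u\}-\tau)(u-y)$, and
$$\mathrm{CRPS}(F,y)=\int_0^1\big(F(z)-\mathbf 1\{y\le z\}\big)^2dz .$$
If $Y$ has distribution function $G$, then $\mathbb E\,\mathrm{CRPS}(F,Y)-\mathbb E\,\mathrm{CRPS}(G,Y)=\|F-G\|^2$, in the norm of $L_2[0,1]$.

**Definition 3.1.** A *weight profile* is a measurable map $w$ from $(0,1)$ to the simplex $\Delta_m$. Its *elasticity* is
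$$\rho(w)=\sup_{\tau,\tau'}\|w(\tau)-w(\tau')\|_\infty .$$
Its *sorted ensemble* $F_w(x)$ is the distribution function of $\langle w(U),Q(U)\rangle$, where $U$ is uniform on $(0,1)$.

The quantile function of $F=F_w(x)$ is the increasing rearrangement of $u(\tau)=\langle w(\tau),Q(\tau)\rangle$. With $e(z)=\mathbf 1\{y\le z\}$,
$$2\int_0^1\ell_\tau(u(\tau),y)\,d\tau=\int_0^1\Big[e(z)+2\int_{\{u\le z\}}(\tau-e(z))\,d\tau\Big]dz\ \ge\ \mathrm{CRPS}(F,y),\tag{1}$$
because $2\int_E\tau\,d\tau\ge|E|^2$. Equality holds when $u$ is nondecreasing. So the CRPS of $F_w$ is the mean quantile loss after sorting, and a guarantee against sorted ensembles also holds against unsorted ones.

Sorting lets rapidly varying weights imitate random weights.

**Lemma 3.2.** *Let $U$ be uniform and let $W$, possibly dependent on $U$, take values in a compact set $S\subseteq\Delta_m$. Then the distribution function of $\langle W,Q(U)\rangle$ is an $L_1$-limit, uniformly in $x$, of sorted ensembles whose profiles take values in $S$.*

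*Proof.* Cut $(0,1)$ into $j$ equal intervals, and cut $S$ into finitely many pieces of $\ell_1$-diameter at most $1/j$. Inside each interval $I$, give each piece $S'$ a subinterval of length $\mathbb P(U\in I,W\in S')$. Let $w$ equal a fixed point of $S'$ there.

We can couple a uniform $U'$ with $(U,W)$ so that $U$ and $U'$ lie in the same interval and $\|w(U')-W\|_1\le1/j$. Since each $Q_l$ is monotone,
$$\mathbb E\,|\langle w(U'),Q(U')\rangle-\langle W,Q(U)\rangle|\le(m+1)/j .$$
This bounds the $L_1$ distance between the two distribution functions. ∎

The CRPS is 2-Lipschitz in $L_1$, so the losses converge too.

## 4. Main Theorem

Write
$$L_n(\hat F)=\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{CRPS}(\hat F_t,Y_t),\qquad L_n(w)=\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{CRPS}(F_w(x_t),Y_t).$$
The price of elasticity $\rho$ is
$$\mathcal R_n(\rho)=\inf_{\hat F}\ \sup_{\mathcal P_B}\Big\{L_n(\hat F)-\inf_{\rho(w)\le\rho}L_n(w)\Big\}.$$

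**Theorem 4.1.** *Fix $m\ge2$ and $B\ge3$. For $n\ge2$ and $\rho\in[0,1]$, let*
$$\Psi_n(\rho)=\frac{\log n}{n}+\Big(\frac{\rho}{n}\Big)^{2/3}+\rho^{\frac{3m-3}{2m-1}}\,n^{-\frac{m+1}{2m-1}} .$$
*Let $\Psi_n^+=\Psi_n$ if $m\neq5$. If $m=5$, let $\Psi_n^+$ be $\Psi_n$ with its last term multiplied by $\log n$. Then*
$$c\,\Psi_n(\rho)\le\mathcal R_n(\rho)\le C\,\Psi_n^+(\rho).$$
*Moreover:*

1. *One forecaster, depending only on $n,m,B$, satisfies on all of $\mathcal P_B$*
$$L_n(\hat F)\le\inf_w\big\{L_n(w)+C\,\Psi^+_n(\rho(w))\big\}.$$
2. *The lower bound holds already for independent, identically distributed rounds.*
3. *Without any density assumption, some forecaster satisfies*
$$L_n(\hat F)\le\inf_wL_n(w)+C\big(n^{-2/3}\log n+n^{-\frac{m+1}{2m}}\big).$$

For $m\le5$ the last term of $\Psi_n$ never exceeds the second. For $m\ge6$ it exceeds the second exactly when $\rho>n^{-(m-5)/(5m-7)}$.

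The theorem compares with the two closest guarantees as follows.

1. Theorem 4.1 of Hasson et al. (2023) allows general losses. It requires independent data and a bounded, finite-dimensional, Lipschitz family, and has leading constant $1+2\delta$. For mean quantile loss we allow dependent data and an infinite-dimensional family, with leading constant one.
2. Compared with the convex aggregation bound of Berrisch and Ziel (2023), our oracle is stronger by (1), and our rate in $n$ is faster for each fixed $m$. By item 3, this remains true without densities. Their constants depend much more mildly on $m$.

## 5. Reduction to Oracle Inequalities for Frequency Bands

We split the CRPS by frequency in the outcome variable. A low frequency depends on the weights through few parameters. A high frequency depends on many, but is observed with little noise.

Let $\nu_j=\pi(j-\frac12)$. Both $(\sqrt2\sin\nu_jz)_{j\ge1}$ and $(\sqrt2\cos\nu_jz)_{j\ge1}$ are orthonormal bases of $L_2[0,1]$. The $j$th sine coefficient of $\mathbf 1\{u\le\cdot\}$ is $\sqrt2\cos(\nu_ju)/\nu_j$. For $\omega\in\{1,2,4,\dots\}$ put
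$$\Phi_\omega(u)=\big(\sqrt2\cos(\nu_ju)/\nu_j\big)_{\omega\le j<2\omega}\in\mathbb R^\omega .$$
Parseval's identity gives
$$\mathrm{CRPS}(F,y)=\sum_\omega\Big\|\int\Phi_\omega\,dF-\Phi_\omega(y)\Big\|^2.\tag{2}$$
Within a band $\pi\omega/2\le\nu_j\le2\pi\omega$. Hence the derivatives of every order $p\ge0$ satisfy
$$\|\Phi_\omega^{(p)}(u)\|\le(2\pi\omega)^p\,\omega^{-1/2}\qquad(u\in\mathbb R).\tag{3}$$
On $\mathcal P_B$, orthonormality of the cosines gives
$$\mathbb E\big[\langle v,\Phi_\omega(Y_t)\rangle^2\mid\mathcal G_t\big]\le B\omega^{-2}\|v\|^2 .\tag{4}$$

The factor $\omega^{-2}$ in (4) improves on the factor $\omega^{-1}$ implied by (3). To use it, we need an aggregation rule that pays only for second moments.

**Lemma 5.1.** *Let $Z_t$ be a bounded function of $Y_t$ with values in a separable Hilbert space, and suppose $\mathbb E[\langle v,Z_t\rangle^2\mid\mathcal G_t]\le\sigma^2\|v\|^2$ for all $v$. Consider countably many experts, with $\mathcal G_t$-measurable predictions $f_{i,t}$ and prior masses $\pi_i>0$ of total at most one. There is a forecaster such that, for every $i$,*
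$$\sum_t\mathbb E\|\hat f_t-Z_t\|^2\le\sum_t\mathbb E\|f_{i,t}-Z_t\|^2+25\sigma^2\log(1/\pi_i).$$
*Its prediction is a convex combination of the experts' projections onto the ball of radius $\sigma$.*

**Theorem 5.2.** *Fix $\omega$, $\rho\in(0,1]$ and $\varepsilon>0$. Suppose $Z_t=\Phi_\omega(Y_t)$ satisfies the hypothesis of Lemma 5.1 with $\sigma^2=n\varepsilon$. Put*
$$A=\min(1,\omega\rho),\qquad R=\max(1,\omega\rho)^{m-1},\qquad\gamma=\frac{m-1}{3(2m+1)},$$
$$T_\omega=(\varepsilon^2A^2R)^{1/3}\min\Big\{1,\Big(\frac{A^2}{\varepsilon R^2\omega^3}\Big)^{\gamma}\Big\}.$$
*There is a forecaster with $\|\hat f_t\|\le\sigma$ such that, whenever $\rho(w)\le\rho$,*
$$\frac1n\sum_t\mathbb E\Big[\|\hat f_t-Z_t\|^2-\Big\|\int\Phi_\omega\,dF_w(x_t)-Z_t\Big\|^2\Big]\le C\varepsilon\log\frac2\rho+C\,T_\omega .$$

Both statements are proved in Appendix A. The lower bound of Theorem 4.1, with item 2, is proved in Appendix B.

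*Proof of the upper bounds in Theorem 4.1.* First fix $\rho\in[1/n,1]$. By (4) we may apply Theorem 5.2 in each band with $\varepsilon=B/(n\omega^2)$. The band predictions have norms at most $\sqrt B/\omega$, so together they are the sine coefficients of a function in $L_2[0,1]$.

Project this function onto the closed convex set of distribution functions. The set contains $\mathbf 1\{Y_t\le\cdot\}$, so the projection does not increase the loss. By (2), the excess loss against any $w$ with $\rho(w)\le\rho$ is at most
$$C\,\frac{\log n}{n}+C\sum_\omega T_\omega .$$

If $\omega\rho\le1$, then $T_\omega\le C(\rho/n)^{2/3}\omega^{-2/3}$. These bands contribute at most $C(\rho/n)^{2/3}$.

For the other bands put $\kappa=\omega\rho>1$ and $\kappa_*=(n\rho)^{1/(2m-1)}$. Then
$$T_\omega\le C\rho^{4/3}n^{-2/3}\,\kappa^{(m-5)/3}\min\big\{1,(\kappa_*/\kappa)^{(2m-1)\gamma}\big\}.$$
Since $(2m-1)\gamma>(m-2)/3$, these bounds decrease geometrically for $\kappa>\kappa_*$. Their sum over that range is at most
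$$C\rho^{4/3}n^{-2/3}\kappa_*^{(m-5)/3}=C\rho^2\kappa_*^{-(m+1)},\tag{5}$$
which is a constant times the last term of $\Psi_n$. The range $1<\kappa\le\kappa_*$ has three cases:

- If $m\le4$, the bounds decrease geometrically and sum to at most $C\rho^{4/3}n^{-2/3}\le C(\rho/n)^{2/3}$.
- If $m=5$, there are $O(\log n)$ bands, each bounded by (5).
- If $m\ge6$, the bounds increase geometrically, and their sum is of the order (5).

This proves the upper bound for $\rho\in[1/n,1]$.

For item 1, run this forecaster for each $\rho=\min(1,2^j/n)$ with $0\le j\le\lceil\log_2n\rceil$. Combine the runs by Lemma 5.1 in $L_2[0,1]$, with $Z_t=\mathbf 1\{Y_t\le\cdot\}$, $\sigma=1$ and a uniform prior. The output is a distribution function, and the extra cost is at most $C(\log n)/n$. Every $w$ has a grid value between $\rho(w)$ and $\max(1/n,2\rho(w))$, where $\Psi_n^+$ is at most $C\Psi_n^+(\rho(w))$. This proves item 1, and with it the upper bound for all $\rho\in[0,1]$.

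For item 3 take $\rho=1$ and $\varepsilon=1/(n\omega)$, which (3) permits. Now
$$T_\omega= n^{-2/3}\omega^{(m-3)/3}\min\{1,(n/\omega^{2m})^\gamma\}.$$
Splitting the sum at $\omega=n^{1/(2m)}$ and summing as above gives the stated bound. ∎

## 6. Case Study: Probabilistic Time Series Forecasting

**Many items and timestamps.** Hasson et al. (2023) use one weight vector for each item, timestamp and quantile. Apply Theorem 4.1 to each pair of item and timestamp, after rescaling to $[0,1]$, and add the inequalities. No independence between items is needed. The result bounds the total quantile loss, which is the numerator of their weighted loss.

Their regularizers are unchanged when the quantile indices are permuted. They therefore restrict how far the weights spread, but not how fast they oscillate. Definition 3.1 is a hard-constraint version of this kind of restriction.

**A finite grid.** For the levels $\tau_k=(k-\frac12)/q$, regard noncrossing base forecasts and the weights as step functions of $\tau$. Since $\ell_\tau$ is affine in $\tau$, the loss $\frac2q\sum_k\ell_{\tau_k}$ equals the left side of (1).

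To report $q$ quantiles, replace $\hat F_t$ by $\lfloor q\hat F_t+U\rfloor/q$ with an independent uniform $U$. This is the distribution function of $q$ equally weighted points. At each point it is unbiased for $\hat F_t$, with variance at most $1/(4q^2)$. Our upper bounds thus hold on the grid with the extra term $1/(4q^2)$, which is negligible once $q\ge\sqrt n$. The lower bounds concern the continuum of levels.

**Six base learners.** Most experiments of Hasson et al. use $m=6$, which is the first value past the transition. Over the continuum of levels the price is then
$$\mathcal R_n(\rho)\asymp\frac{\log n}n+\Big(\frac\rho n\Big)^{2/3}+\rho^{15/11}n^{-7/11}.$$

## 7. Conclusion

Sorting turns quantile-dependent weights into a model of random weights. We found the minimax cost of competing with this model as a function of its elasticity, with a change of exponent beyond five base learners. The logarithm at $m=5$ and the exact rate without densities remain open. Our forecaster aggregates countably many experts and is not itself a weighted ensemble. We do not know whether an efficient method, such as training through the sorting step, attains the same rate.

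## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 5.1

The conditional mean of $Z_t$ has norm at most $\sigma$. Projecting an expert onto the ball of radius $\sigma$ therefore does not increase its expected loss, and we may assume $\|f_{i,t}\|\le\sigma$.

Let $\eta=1/(25\sigma^2)$ and $\varphi(r)=1+r+r^2/2>0$. Start with weights $W_{i,1}=\pi_i$, and let $\hat f_t$ be the weighted mean of the $f_{i,t}$. After round $t$ put
$$d_i=\hat f_t-f_{i,t},\qquad r_{i,t}=\eta\big(2\langle\hat f_t-Z_t,d_i\rangle-\tfrac12\|d_i\|^2\big),\qquad W_{i,t+1}=W_{i,t}\,\varphi(r_{i,t}).$$
Since $\|d_i\|\le2\sigma$, Minkowski's inequality gives
$$\mathbb E[r_{i,t}^2\mid\mathcal G_t]\le(5\eta\sigma\|d_i\|)^2=\eta\|d_i\|^2 .$$
Also $\sum_iW_{i,t}d_i=0$, so $\sum_iW_{i,t}r_{i,t}=-\frac\eta2\sum_iW_{i,t}\|d_i\|^2$. These two facts show that $\sum_iW_{i,t}$ is a supermartingale. Thus $\mathbb E W_{i,n+1}\le1$, and Jensen's inequality yields
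$$\sum_t\mathbb E\log\varphi(r_{i,t})\le\log(1/\pi_i).$$

Finally, $\varphi(r)\varphi(-r)=1+r^4/4\ge1$, so $\log\varphi(r)\ge-\log\varphi(-r)\ge r-r^2/2$. Therefore
$$\mathbb E\log\varphi(r_{i,t})\ge\mathbb E\big[r_{i,t}-\tfrac\eta2\|d_i\|^2\big]=\eta\,\mathbb E\big[\|\hat f_t-Z_t\|^2-\|f_{i,t}-Z_t\|^2\big].$$
Summing over $t$ proves the lemma. ∎

### A.2 Proof of Theorem 5.2

Write $\Phi=\Phi_\omega$. Fix $w$ with $\rho(w)\le\rho$, and let
$$f(x)=\int\Phi\,dF_w(x)=\int_0^1\Phi(\langle w(\tau),Q(\tau)\rangle)\,d\tau .$$
We expand $f$ in a fixed dictionary and round its coefficients without bias.

**Step 1: anchors.** Let $\bar w=\rho\lfloor w(\frac12)/\rho\rfloor$, coordinatewise. It has at most $(2/\rho)^m$ possible values, and $\|w(\tau)-\bar w\|_\infty\le2\rho$. Set
$$v(\tau)=\begin{cases}\bar w&\text{if }\omega\rho\le1,\\ \lfloor\omega w(\tau)\rfloor/\omega&\text{otherwise.}\end{cases}$$
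Then $v(\tau)$ lies in a set $\mathcal V\subseteq[0,1]^m$ determined by $\bar w$, with $|\mathcal V|\le C_0R$ for $C_0=m6^{m-1}$. Indeed, when $\omega\rho>1$, each of the first $m-1$ coordinates has at most $4\omega\rho+2$ values. The last then has at most $m$, because $\omega-m<\sum_l\lfloor\omega w_l\rfloor\le\omega$.

**Step 2: expansion in the weights.** For a multi-index $\beta\in\{0,1,\dots\}^m$ define
$$c_\beta(\tau)=\frac{\big(\omega(w(\tau)-v(\tau))\big)^\beta}{\beta!},\qquad\psi_{\beta,v}(z)=\omega^{-|\beta|}z^\beta\,\Phi^{(|\beta|)}(\langle v,z\rangle),\quad z\in[0,1]^m .$$
Taylor's series converges absolutely and uniformly by (3), and gives
$$f(x)=\sum_\beta\int_0^1c_\beta(\tau)\,\psi_{\beta,v(\tau)}(Q(\tau))\,d\tau .$$
If $\omega\rho\le1$, the term $\beta=0$ is a function of $x$ determined by $\bar w$. We call it $f_0$ and remove it from the sum. Otherwise we put $f_0=0$. Every remaining $\beta$ satisfies
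$$|c_\beta(\tau)|\le S_\beta:=A\,2^{|\beta|}/\beta! .$$

By (3), $\|\psi_{\beta,v}\|\le(2\pi)^{|\beta|}\omega^{-1/2}$. Each first partial derivative of $\psi_{\beta,v}$ has norm at most $|\beta|+2\pi\omega$ times this bound. Put $L_\beta=2(2\pi)^{2|\beta|}(|\beta|+2\pi)$. Multiplying the uniform and Lipschitz bounds on a difference gives
$$\|\psi_{\beta,v}(z)\|^2\le L_\beta/\omega,\qquad\|\psi_{\beta,v}(z)-\psi_{\beta,v}(z')\|^2\le L_\beta\|z-z'\|_1 .\tag{6}$$

**Step 3: expansion in the level.** Let $K\in\{\omega,2\omega,4\omega,\dots\}$, and let $I$ be a dyadic interval of length $1/K$. Write $\bar\psi_{\beta,v,I}(x)$ for the average of $\psi_{\beta,v}(Q(\tau))$ over $I$. With $I'$ the parent of $I$, put
$$e_{\beta,v,I}=\begin{cases}\bar\psi_{\beta,v,I}&K=\omega,\\ \bar\psi_{\beta,v,I}-\bar\psi_{\beta,v,I'}&K>\omega,\end{cases}\qquad\lambda_{\beta,v,I}=\int_Ic_\beta(\tau)\,\mathbf 1\{v(\tau)=v\}\,d\tau .$$
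The averages converge boundedly at every continuity point of $Q$. Telescoping therefore gives
$$f=f_0+\sum_{\beta,K}\ \sum_{v\in\mathcal V,\ |I|=1/K}\lambda_{\beta,v,I}\,e_{\beta,v,I}.\tag{7}$$

Call the inner sum the block $(\beta,K)$. It has at most $M=C_0KR$ terms, and for every $x$ it satisfies
$$\sum|\lambda|\le S_\beta,\qquad\sum|\lambda|\,\|e(x)\|^2\le2mL_\beta S_\beta/K.\tag{8}$$
To see this, note that $\sum_v|\lambda_{\beta,v,I}|\le S_\beta/K$ for each $I$. For $K=\omega$, use the first bound in (6). For $K>\omega$, the second gives $\|e_{\beta,v,I}\|^2\le L_\beta\sum_l\operatorname{osc}_{I'}Q_l$. By monotonicity these oscillations sum to at most $m$ over all parents, and each parent occurs twice.

Cauchy–Schwarz and (8) also show that (7) converges absolutely.

**Step 4: rounding and the prior.** Give each block a number $\zeta>0$, chosen in Step 5 without reference to $w$, and put $N=M\zeta$. Independently round each $N\lambda/S_\beta$ to an adjacent integer $g$, preserving its mean, and replace $\lambda$ by $S_\beta g/N$. Then
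$$\operatorname{Var}g\le\mathbb E|g|=N|\lambda|/S_\beta .$$
By (8), the rounded block has variance, at every $x$, at most
$$\frac{\Gamma_\beta A^2}{KN},\qquad\text{where }\Gamma_\beta=\frac{2mL_\beta4^{|\beta|}}{\beta!^2}.\tag{9}$$
Note that $\sum_\beta\Gamma_\beta^\theta<\infty$ for every $\theta>0$.

An expert consists of a value of $\bar w$ and a finitely supported array of integers $g$. It predicts by (7), with coefficients $S_\beta g/N$. The prior is uniform in $\bar w$. Given $\bar w$, the integers are independent, with masses $\frac{1-p}{1+p}p^{|g|}$, where $p=\zeta/(1+\zeta)$ in each block.

Since $\sum\mathbb E|g|\le N$, a rounded block contributes to $\mathbb E\log(1/\pi)$ at most
$$M\Lambda(\zeta),\qquad\text{where }\Lambda(\zeta)=\log(1+2\zeta)+\zeta\log(1+1/\zeta).\tag{10}$$

Step 5 makes both (9) and (10) summable over blocks. Every expert then has positive prior mass. The expected number of nonzero integers in a block is at most $\min(M,N)\le M\Lambda(\zeta)$, so the rounded array is almost surely an expert.

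The prediction $\tilde f(x)$ of this expert has mean $f(x)$, since the centered blocks are independent with summable variances. Averaging over the rounding gives, for every $x$ and $Z$,
$$\mathbb E\|\tilde f(x)-Z\|^2=\|f(x)-Z\|^2+\mathbb E\|\tilde f(x)-f(x)\|^2 .$$
The rounding is independent of the data. We may thus apply Lemma 5.1 to each of its outcomes and average. The excess loss in Theorem 5.2 is at most
$$25\,\varepsilon m\log\frac2\rho+\sum_{\beta,K}\Big(25\,\varepsilon M\Lambda(\zeta)+\frac{\Gamma_\beta A^2}{KM\zeta}\Big).\tag{11}$$

**Step 5: choosing $\zeta$.** Put $K_0=(A^2/(\varepsilon R^2))^{1/3}$ and $r=\Gamma_\beta(K_0/K)^3$. A summand of (11) is at most $25\varepsilon M(\Lambda(\zeta)+r/\zeta)$.

For $0<a<1$, the inequality $\log(1+z)\le z^a/a$, used with exponents $a$ and $1-a$, gives $\Lambda(\zeta)\le C_a\zeta^a$. Given $\theta\in(0,\frac12)$, take $a=\theta/(1-\theta)$ and $\zeta=r^{1-\theta}$. The summand is then at most $C_\theta\,\varepsilon Mr^\theta$.

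Use $\theta=\frac14$ when $K\le K_0$, and $\theta=\frac m{2m+1}=\frac13+\gamma$ when $K>K_0$. After summing over $\beta$, scale $K$ contributes at most
$$C\varepsilon RK_0\min\{(K/K_0)^{1/4},\,(K_0/K)^{3\gamma}\}.$$
The sum over dyadic $K\ge\omega$ is at most
$$C\varepsilon RK_0\min\{1,(K_0/\omega)^{3\gamma}\}=C\,T_\omega .$$
Neither the experts nor the prior depend on $w$, so the theorem follows. ∎

## Appendix B. Lower Bounds

We bound $\mathcal R_n(\rho)$ below by each term of $\Psi_n$ separately. Every construction has independent, identically distributed rounds and densities at most 3. In B.1 and B.2, learners $3,\dots,m$ are copies of learner 2.

In B.2 and B.3 we use Assouad's method. Let the law be indexed by a uniform sign vector $s$. Suppose that flipping one sign changes the law of one round by at most $H^2$ in squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$. This distance is subadditive over products, and its square root bounds total variation. Hence, in every round $t\le n$,
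$$\mathbb E\big|\mathbb E[s_i\mid\text{earlier rounds}]\big|\le\sqrt{nH^2}.\tag{12}$$
In particular, any guess of $s_i$ errs with probability at least $(1-\sqrt{nH^2})/2$.

### B.1 The first term

Let $Q_1(\tau)=\tau$ and $Q_2(\tau)=(\tau+\tau^2)/2$. For $\theta\in[0,1]$, let $Y$ have quantile function $(1-\theta)Q_1+\theta Q_2$. Its law $G_\theta$ is an ensemble of elasticity zero, with mean $\frac12-\frac\theta{12}$. Its density on $[0,1]$ lies in $[\frac23,2]$ and is smooth in $\theta$, so its Fisher information is bounded by a constant $I$.

The excess loss in round $t$ is $\mathbb E\|\hat F_t-G_\theta\|^2$, which is at least the expected squared difference of the two means. Fix a smooth prior on $[0,1]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality (Gill and Levit, 1995) states that any estimator of $\theta$ from $t-1$ observations has Bayes squared error at least $1/((t-1)I+I_0)$. Averaging over $t$ gives
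$$\mathcal R_n(\rho)\ge c\,(\log n)/n .$$

### B.2 The second term

We may assume $n\rho^2\ge1$, since otherwise this term is at most $1/n$. Put
$$K=\lceil(36n\rho^2)^{1/3}\rceil,\qquad h=\frac1{2K},\qquad\delta=\frac{\rho h}4\le\frac18 .$$
Partition $[\frac14,\frac34]$ into intervals $I_1,\dots,I_K$ of length $h$. Let $r_i(\tau)$ be 0 before $I_i$, 1 after it, and linear on it. In each round draw $i$ uniformly and set
$$Q_1=\tfrac12(\tau+r_i),\qquad Q_2=\tfrac12(\tau+r_i^2).$$

Let $G_i$ be the distribution function of $Q_1(U)$. Its density is at most 2, and equals 2 on $[0,\frac18]\cup[\frac78,1]$. Let $\Theta(z)=\min\{8z,1,8(1-z)\}$. Given $i$, draw $Y$ from $G_i+s_i\delta\Theta$.

Flipping $s_i$ changes this density by $16\delta$ on a set of length $\frac14$, where both versions are at least 1. Thus $H^2\le16\delta^2/K$, and the right side of (12) is at most $\frac1{12}$.

Given $i$, a forecast $F$ improves on $G_i$ in expected loss by
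$$2s_i\delta\langle F-G_i,\Theta\rangle-\|F-G_i\|^2.\tag{13}$$
If $\mu$ is the posterior mean of $s_i$, the posterior expectation of (13) is at most $\mu^2\delta^2\|\Theta\|^2\le|\mu|\delta^2$. So any forecaster gains at most $\delta^2/12$ on average.

Now let $w$ put weight $\rho$ on learner 2 on the intervals with $s_i=1$, and all other weight on learner 1. Given $i$, the learners agree outside $I_i$. Hence $F_w=G_i$ if $s_i=-1$.

If $s_i=1$, the forecast is lowered on $I_i$ by $\frac\rho2r_i(1-r_i)\le\rho/8$. The difference $D=F_w-G_i$ is then nonnegative and supported in $[\frac18,\frac78]$, with
$$\int D=\frac{\rho h}{12}=\frac\delta3 .$$
Since $Q_1$ has slope at least $1/(2h)$ on $I_i$, we also have $D\le2h\cdot\rho/8=\delta$. So (13) is at least $\delta\int D=\delta^2/3$.

The oracle therefore gains at least $\delta^2/6$ on average, and
$$\mathcal R_n(\rho)\ge\delta^2/12\ge c\,(\rho/n)^{2/3}.$$

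### B.3 The third term

We may assume $n\rho\ge1$, since otherwise this term is at most $n^{-2}$.

**The model.** In each round draw $a$ uniformly from
$$\mathcal A=[\tfrac12,\tfrac23]\times[\tfrac1{8m},\tfrac1{4m}]^{m-1}.$$
Set $Q_1(\tau)=a_1\tau$, and $Q_l(\tau)=a_1\tau+ma_l$ for $l\ge2$. These take values in $[0,1]$.

A point $z\in\Omega=[0,1]\times[0,\rho]^{m-1}$ encodes the level $\tau=z_1$ and the weights $w_l=z_l/m$ for $l\ge2$, with the remaining weight on learner 1. These weights range over a set of $\ell_\infty$-diameter at most $\rho$, and
$$\langle w,Q(\tau)\rangle=\langle a,z\rangle .$$

Put $K=\lceil(n\rho)^{1/(2m-1)}\rceil$ and $h=\rho/(3K)$. The box $\Omega'=[\frac13,\frac23]\times[\frac\rho3,\frac{2\rho}3]^{m-1}$ contains a regular grid of $J\ge K^m/(2\rho)$ cubes of side $h$, with centers $z^{(i)}$. Define densities on $\Omega$ by
$$p_s(z)=\rho^{1-m}\Big(1+\frac12\sum_{i=1}^Js_i\,\chi\Big(\frac{z-z^{(i)}}h\Big)\Big),\qquad\chi(z)=\prod_{l=1}^m\operatorname{sign}(z_l)(1-2|z_l|)_+ .$$

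Let $Y=\langle a,V\rangle$, with $V\sim p_s$ independent of $a$, and write $G_s(\cdot\mid a)$ for its distribution function. Every factor of $\chi$ has integral zero and $m\ge2$, so $V_1$ is uniform. By Lemma 3.2, $G_s$ is a limit of sorted ensembles of elasticity at most $\rho$. The excess loss in round $t$ is therefore $\mathbb E\|\hat F_t-G_s\|^2$.

**The signs are hard to learn.** Given $a$, the density of $Y$ is
$$\frac1{a_1}\int_{[0,\rho]^{m-1}}p_s\Big(\frac{y-\sum_{l\ge2}a_lz_l}{a_1},z_2,\dots,z_m\Big)\,dz_2\cdots dz_m\le3 .$$
If $y=\langle a,z'\rangle$ for some $z'\in\Omega'$, the first argument of $p_s$ stays within $\frac13$ of $z'_1$. It thus lies in $[0,1]$, and the density at $y$ is at least $\frac34$.

Flipping one sign changes the density by at most $2(h/\rho)^{m-1}$, on an interval of such $y$ of length at most $h$. Hence
$$nH^2\le\tfrac43\,n\rho\,(3K)^{-(2m-1)}\le\tfrac14 .$$
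Any estimate of $s$ therefore has expected Hamming error at least $J/4$.

**Wrong signs are costly.** Let $s$ and $s'$ differ in $d$ places, and put $g=p_s-p_{s'}$. Its Fourier transform satisfies
$$|\hat g(\xi/h)|=\rho^{1-m}h^m\,|\hat\chi(\xi)|\,|P(\xi)| .$$
Here $P$ is a trigonometric polynomial, $2\pi$-periodic in each coordinate, whose mean square over a period is $d$.

The $l$th factor of $\hat\chi$ has modulus $|\xi_l/2-\sin(\xi_l/2)|/(\xi_l/2)^2$. So $\hat\chi$ has no zero in the open positive orthant.

Put $T=16\pi m$. For $u\in[T,2T]$, the box $u\mathcal A$ contains a full period cube and lies in a fixed compact subset of that orthant. Consequently
$$\mathbb E_a|\hat g(ua/h)|^2\ge c\,\rho^{2-2m}h^{2m}d .$$

The function $G_s(\cdot\mid a)-G_{s'}(\cdot\mid a)$ vanishes outside $[0,1]$, and its Fourier transform at $u$ has modulus $|\hat g(ua)|/|u|$. Plancherel's theorem and a change of variable give
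$$\mathbb E_a\|G_s-G_{s'}\|^2\ge\frac h{2\pi}\int_T^{2T}\frac{\mathbb E_a|\hat g(ua/h)|^2}{u^2}\,du\ge c\,\rho^3K^{-2m-1}d.\tag{14}$$

**Combining the two.** Given the earlier rounds, regard $\hat F_t$ as a function of the new vector $a$. Let $\hat s$ minimize $\mathbb E_a\|\hat F_t-G_{\hat s}\|^2$. The triangle inequality gives
$$\mathbb E_a\|G_{\hat s}-G_s\|^2\le4\,\mathbb E_a\|\hat F_t-G_s\|^2 .$$
By (14) and the bound on the Hamming error, the excess loss in every round, averaged over $s$, is at least
$$c\,\rho^3K^{-2m-1}J\ \ge\ c\,\rho^2K^{-m-1}\ \ge\ c\,\rho^{\frac{3m-3}{2m-1}}\,n^{-\frac{m+1}{2m-1}} .$$
This completes the proof of Theorem 4.1. ∎
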